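# Mixtures of Hebbian Learning Rules, Principal Components, and Limit Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The Stochastic Gradient Ascent (SGA), Subspace, Generalized Hebbian (GHA), and Weighted Subspace rules differ only in a matrix of feedback coefficients. This paper asks whether a mixture, that is, a convex combination, of correct rules still performs Principal Component Analysis (PCA). The averaged differential equations are studied, for nonnegative feedback and an input covariance with distinct positive eigenvalues. In general the answer is negative. Two four-neuron rules are constructed, each converging to the principal eigenvectors from almost every initial value, whose average has a stable limit cycle for an open set of covariances. The fixed points give no warning of this: all consist of eigenvectors or zero vectors, and only the PCA solutions are stable. A sufficient condition for global convergence is also derived, as a matrix inequality on the feedback coefficients alone. Together with a second Lyapunov argument, it shows that every mixture of the SGA, the Subspace rule, and one of the two remaining rules learns the principal eigenvectors from almost every initial value, the pure Subspace rule excepted.*

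**Keywords**—Neural networks, Hebbian learning, Principal components, Feedback matrix, Lyapunov function, Limit cycle.

## 1. INTRODUCTION

A layer of linear neurons can find the principal components of its input if Hebbian growth of the weights is restrained by feedback from the outputs. The pattern of this feedback decides what is learned. Equal feedback between all neurons yields only a subspace, while a suitable asymmetry yields individual eigenvectors.

Let $x\in\mathcal R^n$ be a zero-mean input. Its covariance matrix $C$ is assumed to have eigenvalues $\lambda_1>\dots>\lambda_n>0$, with unit eigenvectors $c_1,\dots,c_n$. The task of a network with $p$ neurons is to turn its $j$-th weight vector into the direction of $\pm c_j$.

Oja (1992) placed four rules for this problem side by side, and joined two of them by a scalar parameter. Each of the four has since been studied globally. The Subspace rule was treated by Yan, Helmke, and Moore (1994) and, for nonsymmetric matrices, by Tsuzuki and Ohki (2025). Weighted flows were treated by Oja, Ogawa, and Wangviwattana (1992) and Yoshizawa, Helmke, and Starkov (2001). The GHA was analyzed by Sanger (1989), and the SGA on orthonormal matrices by Liu and Liu (2022). These analyses rest on a Riccati equation, a gradient structure, or the independence of each neuron from its successors. Common formulations of such rules, with mainly local analysis, are due to Hornik and Kuan (1992), Baldi and Hornik (1995), and Weingessel and Hornik (2000).

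Networks with *adaptive lateral* weights form a different class. Leen (1991) found limit cycles in some of them, and Lipshutz and Lipshutz (2026) proved global stability for another at one ratio of learning rates. In the networks considered here, only the feedforward weights learn.

Since the four rules have the same form, they can be mixed. For example, a GHA network in which some feedback leaks backwards is a mixture of the GHA and the Subspace rule. Such a network generally has none of the three structures just mentioned. Whether correct rules remain correct when mixed does not seem to have been asked.

Section 2 introduces the general rule. Section 3 shows that monotone feedback, which covers every mixture of the four rules except the pure Subspace rule, creates no false fixed points. Section 4 proves global convergence for several classes of feedback. These include all such mixtures that omit either the GHA or the Weighted Subspace rule. Section 5 gives two correct four-neuron rules whose average oscillates. Open cases are listed in Section 6, and all proofs are collected in the Appendix. The results concern the averaged equations; no claim is made about the stochastic recursions.

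## 2. FEEDBACK MATRICES AND NEURAL NETWORKS

### 2.1. Discrete-Time Rules and Their Mixtures

With weight vectors $w_j$, outputs $y_j=w_j^Tx$, and gain $\gamma$, consider

$$\Delta w_j=\gamma y_j\Big[x-\sum_{i=1}^p a_{ij}y_iw_i\Big],\qquad j=1,\dots,p.\tag{1}$$

The constant $a_{ij}$ is the strength of the feedback from neuron $i$ to neuron $j$. It is always assumed that $a_{ij}\ge0$ and $a_{jj}>0$. The rules of Oja (1992) correspond to the following *feedback matrices* $A=(a_{ij})$.

| Rule | $i<j$ | $i=j$ | $i>j$ |
|---|---|---|---|
| 1. SGA | 2 | 1 | 0 |
| 2. Subspace | 1 | 1 | 1 |
| 3. GHA | 1 | 1 | 0 |
| 4. Weighted Subspace | $\theta_j$ | $\theta_j$ | $\theta_j$ |

Here $0<\theta_1<\dots<\theta_p$. Mixing the updates is the same as mixing the matrices. The weights of the four rules in a mixture are denoted by $\mu_1,\dots,\mu_4\ge0$, with $\sum\mu_i=1$.

### 2.2. The Averaged Equations

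Averaging (1) over the input gives

$$dz_j/dt=Cz_j-\sum_{i=1}^p a_{ij}(z_i^TCz_j)z_i,\qquad j=1,\dots,p.\tag{2}$$

Multiplying a row of $A$ by a positive number only rescales the corresponding $z_i$. Setting some of the $z_j$ to zero leaves a *subnetwork* of the same form.

An *eigenvector state* is a point at which every $z_j$ is zero or equals $\pm c_m/\sqrt{a_{jj}}$, different neurons carrying different $c_m$. There are finitely many such states, and all are fixed points. A *PCA state* is one in which neuron $j$ carries $c_j$ for all $j\le\min(p,n)$. The matrix $A$ is said to *learn the PCA* if, for every $n\ge p$ and every $C$, the solution of (2) tends to a PCA state for Lebesgue almost every initial value.

## 3. ANALYSIS OF THE FIXED POINTS

Call $A$ *ordered* if, for all $i<j$,

$$a_{ij}\ge a_{ii},\qquad a_{ji}\le a_{jj},\qquad\text{with at least one inequality strict.}\tag{3}$$

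Thus a neuron inhibits its successors at least as much as itself, and its predecessors at most as much. Below, a fixed point is *stable* if all eigenvalues of the linearization have negative real parts, and *unstable* if one has a positive real part.

**LEMMA 1.** *The matrix $A$ is ordered if and only if the following holds for every subnetwork with at most $n$ neurons, every $n$, and every $C$: the PCA states are stable and all other eigenvector states are unstable.*

*If $A$ is ordered and $a_{ji}<a_{jj}$ for all $i<j$, the instability assertion also holds for $n<p$.*

For $n=1$, the squares $z_j^2$ obey a competitive Lotka–Volterra system. The strict form of (3) is then the condition of Zeeman (1995) under which only the first species survives. It is therefore tempting to expect that ordered networks always learn the PCA.

The fixed points support this expectation under one further assumption. Call $A$ *monotone* if it is ordered and

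$$a_{i1}\le a_{i2}\le\dots\le a_{ip}\quad\text{for every } i.\tag{4}$$

**THEOREM 1.** *Let $A$ be monotone, with $p$ and $n$ arbitrary. Then every fixed point of* (2) *is an eigenvector state.*

Every mixture with $\mu_2<1$ is monotone and has $a_{ji}<a_{jj}$ for $i<j$. For $n\ge p$, its stable fixed points are consequently exactly the PCA states. The proof counts orthogonality relations among partial sums of the weight vectors. It is in the spirit of the independence arguments for overdamped systems of Duffin (1955).

## 4. ANALYSIS OF GLOBAL CONVERGENCE

**THEOREM 2.** *Let $A$ be ordered, and assume one of the following.*

(a) *For each $k<p$ there are positive numbers $b_{k+1},\dots,b_p$, which may depend on $k$, such that the matrix $H$ with elements*

$$h_{mj}=2b_j(a_{mj}-a_{mk})-(a_{mk}-b_m)(a_{jk}-b_j),\qquad m,j>k,\tag{5}$$

*has a positive definite symmetric part.*

(b) *$a_{ij}=\vartheta_j+\kappa_{ij}$, where $\vartheta_1\le\dots\le\vartheta_p$ and $\kappa_{ij}=-\kappa_{ji}\ge0$ for $i<j$. Moreover, either all $\vartheta_j$ are equal or all $\kappa_{ij}$ with $i<j$ are equal.*

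(c) *$p=2$.*

*Then, for every $n$ and $C$, every solution of* (2) *converges to an eigenvector state. The limit is a PCA state for almost every initial value if $n\ge p$. The same holds for $n<p$ provided that $a_{ji}<a_{jj}$ for all $i<j$.*

Condition (a) does not involve $C$, and it is preserved under small changes of $A$. It holds for every upper triangular $A$. Indeed, with $b_j=\delta^j$, the matrix $(h_{mj}/\sqrt{b_mb_j})$ tends to $2\,\mathrm{diag}(a_{jj})$ as $\delta\to0$. Hence the GHA and the SGA tolerate any sufficiently small backward leakage, with one bound for all covariances.

The leakage need not be small. Consider

$$a_{ij}=\alpha\ \ (i<j),\qquad a_{jj}=1,\qquad a_{ij}=\beta\ \ (i>j).\tag{6}$$

The line $\beta=0$ is eqn (30) of Oja (1992). For $p\ge3$ and $\alpha>\beta>0$, the matrix is not triangular. Nor can it be made symmetric by scaling rows and columns, because $a_{12}a_{23}a_{31}\ne a_{21}a_{32}a_{13}$. Yet with $b_j=\beta$, the symmetric part of $H$ is

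$$\beta\big[(\alpha-\beta)\mathbf 1\mathbf 1^T+(2-\alpha-\beta)I\big],\tag{7}$$

where $\mathbf 1$ is a vector of ones. This is positive definite when $\alpha+\beta<2$.

A mixture with $\mu_4=0$ has the form (6), with $\alpha=1+\mu_1$, $\beta=\mu_2$, and $2-\alpha-\beta=\mu_3$. It therefore satisfies (a) if $\mu_3>0$. A mixture with $\mu_3=0$ satisfies (b), with $\vartheta_j=\mu_1+\mu_2+\mu_4\theta_j$ and $\kappa_{ij}=\mu_1$ for $i<j$. This proves the following.

**COROLLARY 1.** *Let $p$ and $n$ be arbitrary, and let $\mu_2<1$. If $\mu_3=0$ or $\mu_4=0$, the mixture converges to a PCA state from almost every initial value.*

*The same holds for small enough $\mu_4>0$ when $p$, the $\theta_j$, and the proportions $\mu_1:\mu_2:\mu_3$ are fixed with $\mu_3>0$.*

In particular, an arbitrarily small admixture of any one of the three asymmetric rules makes the Subspace network learn the individual eigenvectors globally.

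## 5. A MIXTURE THAT OSCILLATES

The results so far might suggest that correct rules can always be mixed. This fails already for four neurons. Let

$$A_\varepsilon=\mathbf 1\mathbf 1^T+\frac1{12}K,\qquad
K=\begin{pmatrix}0&2\varepsilon&25\varepsilon&25\varepsilon\\0&0&0&9\\-11&-2&0&0\\-19\varepsilon&-19\varepsilon&-2\varepsilon&0\end{pmatrix}.\tag{8}$$

For small $\varepsilon>0$, this matrix is monotone and has positive elements.

**THEOREM 3.** *Let $p=n=4$, and let $\varepsilon>0$ be sufficiently small.*

1. *There is a nonempty open set of covariance matrices for which* (2) *has an asymptotically stable, nonconstant periodic orbit, both for $A=A_\varepsilon$ and for all $A$ sufficiently close to it.*
2. *Arbitrarily close to $A_\varepsilon$ there are monotone matrices that are the average of two feedback matrices, each of which learns the PCA.*

In the example, $\lambda_1$ and $\lambda_2$ are close to each other, and $\lambda_3,\lambda_4$ are small. On the cycle, all four weight vectors circulate in the plane of $c_1$ and $c_2$. The network thus finds neither the eigenvectors nor a subspace of the right dimension, and this happens for an open set of initial values.

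By Lemma 1 and Theorem 1, the same network passes the customary test for a PCA rule. All its fixed points are eigenvector states, the PCA states are stable, and the others are unstable. For rules of the form (1), that test does not establish convergence.

## 6. CONCLUSIONS

The feedback matrices that learn the PCA do not form a convex set, and a correct pattern of fixed points does not exclude stable oscillation. The classical rules nevertheless mix well. Their mixtures, other than the pure Subspace rule, have only the intended fixed points. Those that omit either the GHA or the Weighted Subspace rule converge globally.

Two cases are not settled here. For mixtures containing both the GHA and the Weighted Subspace rule in arbitrary proportions, Theorem 1 applies, but global convergence has not been proved for $p\ge3$. Also, ordered networks always converge with two neurons and can oscillate with four; the case of three neurons is open.

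## APPENDIX: PROOFS OF THEOREMS

Put $u_j=C^{1/2}z_j$, $U=(u_1\dots u_p)$, and $G=U^TU=(g_{ij})$. Let $\circ$ denote the elementwise product. Equation (2) becomes

$$\dot u_j=(C-R_j)u_j,\qquad R_j=\sum_i a_{ij}u_iu_i^T,\tag{A-1}$$

or $\dot U=CU-UM$ with $M=A\circ G$. This form makes sense for any symmetric $C$. Since $\dot g_{jj}\le2\lambda_1g_{jj}-2a_{jj}g_{jj}^2$, all solutions are bounded for $t\ge0$. A fixed point with diagonal $G$ satisfies $Cu_j=a_{jj}g_{jj}u_j$, and is therefore an eigenvector state.

Three standard facts are used (Hale, 1980; Shub, 1987).

1. The limit set of a bounded solution is compact, connected, and invariant. A continuous function that converges along the solution is constant on this set.
2. The initial values whose solutions converge to a given unstable fixed point form a null set. This follows from the center-stable manifold theorem.
3. A periodic orbit whose nontrivial Floquet multipliers lie inside the unit circle is asymptotically stable. It persists, with this property, under small smooth changes of the equation.

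### Proof of Lemma 1

Write $\rho_{ij}=a_{ij}/a_{ii}$. At an eigenvector state, the linearization of (A-1) splits into blocks of size one and two.

- A neuron carrying an eigenvector with eigenvalue $\lambda$ has exponent $-2\lambda$ along that vector, and $\lambda_l-\lambda$ along each unused $c_l$.
- A zero neuron $j$ has exponent $\lambda_l$ along an unused $c_l$, and $(1-\rho_{ij})\lambda_l$ along a $c_l$ carried by neuron $i$.
- If neurons $j<k$ carry eigenvectors with eigenvalues $\lambda$ and $\lambda'$, their angles of tilt towards each other have the matrix

$$\begin{pmatrix}\lambda'-\lambda-\rho_{kj}\lambda'&-\rho_{kj}\lambda'\\-\rho_{jk}\lambda&\lambda-\lambda'-\rho_{jk}\lambda\end{pmatrix}.$$

The last matrix has trace $-\rho_{kj}\lambda'-\rho_{jk}\lambda\le0$ and determinant

$$(\lambda-\lambda')\big[(\rho_{jk}-1)\lambda+(1-\rho_{kj})\lambda'\big].\tag{A-2}$$

Apply the stability assertions to the subnetwork $\{j,k\}$ with $n=2$. They force the bracket to be positive for all distinct $\lambda,\lambda'>0$, which is (3).

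Conversely, let $A$ be ordered; its subnetworks are then ordered too. The bracket is positive and the trace negative, so the PCA states are stable when $n\ge p$. At any other eigenvector state, let $j\le\min(p,n)$ be the first neuron that does not carry $c_j$.

If $c_j$ is unused, neuron $j$ has a positive exponent along it. Otherwise $c_j$ is carried by some neuron $k>j$. If then $u_j\ne0$, the determinant (A-2) is negative. If $u_j=0$ and $n\ge p$, some eigenvector is unused and gives a positive exponent. If $u_j=0$ and $n<p$, the additional assumption gives $(1-\rho_{kj})\lambda_j>0$. ∎

### Proof of Theorem 1

**LEMMA A1.** *If $A$ is monotone and $C$ is any symmetric matrix, the nonzero columns of a fixed point of* (A-1) *are linearly independent.*

*Proof.* Suppose that $\sum_{l=1}^r\xi_lu_{j_l}=0$, where $j_1<\dots<j_r$ and every term is nonzero. Let $\sigma_l$ be the sum of the first $l$ terms, so that $\sigma_0=\sigma_r=0$.

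The symmetric matrix $E_l=C-R_{j_l}$ annihilates $u_{j_l}$. Hence $\sigma_l^TE_l\sigma_l=\sigma_{l-1}^TE_l\sigma_{l-1}$. Summing over $l$ gives

$$0=\sum_{l=1}^{r-1}\sigma_l^T(E_l-E_{l+1})\sigma_l=\sum_{l=1}^{r-1}\sum_{m=1}^p(a_{m,j_{l+1}}-a_{m,j_l})(u_m^T\sigma_l)^2.$$

All terms are nonnegative by (4). By (3), the coefficient is positive for $m=j_l$ or for $m=j_{l+1}$. Thus $\sigma_l$ is orthogonal to $u_{j_l}$ or to $u_{j_{l+1}}$. Trivially, $\sigma_0\perp u_{j_1}$ and $\sigma_r\perp u_{j_r}$.

There are $r+1$ sums and only $r$ vectors. Some $u_{j_l}$ is therefore orthogonal to both $\sigma_{l-1}$ and $\sigma_l$, and so to their difference $\xi_lu_{j_l}$. This is impossible. ∎

To prove the theorem, discard the zero neurons and scale the rows of $A$ so that $a_{jj}=1$. By Lemma A1, $G$ is positive definite. Write $M=G+N$, where $N_{ij}=(a_{ij}-1)g_{ij}$.

At a fixed point, $GM=U^TCU$ is symmetric, and hence so is $GN$. Thus $N$ is similar to the symmetric matrix $G^{-1/2}(GN)G^{-1/2}$. By (3),

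$$\operatorname{tr}N^2=\sum_{i,j}(a_{ij}-1)(a_{ji}-1)g_{ij}^2\le0,$$

so $N=0$. For $i\ne j$, at least one of $a_{ij},a_{ji}$ differs from 1, and therefore $g_{ij}=0$. ∎

### Proof of Theorem 2

It suffices to show that every limit set consists of eigenvector states. Being connected, it is then a single state. The assertions about almost every initial value follow from Lemma 1 and Fact 2.

Define the antisymmetric matrix $S=GM-M^TG$, with elements

$$s_{kj}=u_k^T(R_j-R_k)u_j=\sum_m(a_{mj}-a_{mk})g_{km}g_{mj}.$$

**LEMMA A2.** *For any constants $b_1,\dots,b_p$, the function $F_k=\frac12u_k^TCu_k-\frac14\sum_jb_jg_{jk}^2$ satisfies*

$$\dot F_k=\|\dot u_k+\tfrac12e_k\|^2-\tfrac14\|e_k\|^2+\tfrac12\sum_jb_jg_{jk}s_{kj},\qquad e_k=\sum_j(a_{jk}-b_j)g_{jk}u_j.\tag{A-3}$$

*Proof.* By (A-1), $\dot g_{jk}=2u_j^T\dot u_k-s_{kj}$. Hence

$$\dot F_k=\dot u_k^T\Big(Cu_k-\sum_jb_jg_{jk}u_j\Big)+\tfrac12\sum_jb_jg_{jk}s_{kj}.$$

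The vector in parentheses is $\dot u_k+e_k$. Completing the square gives (A-3). ∎

*Case (a).* In $F_k$, take $b_j=a_{jk}$ for $j\le k$, and the numbers given by (a) for $j>k$. Put

$$Q_k=\sum_{j>k}\big[g_{jj}+(a_{kj}-a_{kk})g_{kk}\big]g_{kj}^2.$$

Both parts of each bracket are nonnegative by (3). The last sum in (A-3) expands into the terms

$$\tfrac12b_j(a_{mj}-a_{mk})g_{kj}g_{km}g_{mj},\qquad j\ne k,$$

which fall into three groups.

First, the terms with $j,m>k$, together with $-\frac14\|e_k\|^2$, add up to

$$\tfrac14\sum_{j,m>k}h_{mj}\,g_{mj}\,g_{kj}g_{km}.$$

Let $\eta>0$ be the smallest eigenvalue of the symmetric part of $H$. The elementwise product of positive semidefinite matrices is positive semidefinite, so this sum is at least $\frac\eta4\sum_{j>k}g_{jj}g_{kj}^2$.

Second, the terms with $j>k$ and $m=k$ add up to $\frac12\sum_{j>k}b_j(a_{kj}-a_{kk})g_{kk}g_{kj}^2$. The first two groups together are thus at least a positive constant times $Q_k$.

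Third, each remaining term contains an index smaller than $k$. If $j,k,m$ are distinct, call the smallest of them $i$ and the others $l,l'$. Since $|g_{ll'}|\le\sqrt{g_{ll}g_{l'l'}}$,

$$|g_{il}g_{il'}g_{ll'}|\le\tfrac12(g_{ll}g_{il}^2+g_{l'l'}g_{il'}^2)\le\tfrac12Q_i.$$

If they are not distinct, then $j<k$ and $m\in\{k,j\}$. The term is then a constant times $g_{kk}g_{jk}^2$ or $(a_{jk}-a_{jj})g_{jj}g_{jk}^2$, and each of these is at most $Q_j$.

Consequently there are constants $\nu,\nu'>0$, independent of $C$, such that

$$\dot F_k\ge\|\dot u_k+\tfrac12e_k\|^2+\nu Q_k-\nu'\sum_{i<k}Q_i,\qquad k=1,\dots,p.$$

For sufficiently small $\tau>0$, the function $F=\sum_k\tau^kF_k$ therefore satisfies

$$\dot F\ge\sum_k\tau^k\Big(\|\dot u_k+\tfrac12e_k\|^2+\tfrac\nu2Q_k\Big).\tag{A-4}$$

On a limit set, $\dot F=0$ by Fact 1, so all $Q_k$ vanish. Then $G$ is diagonal, $e_k=0$, and $\dot u_k=0$, as required.

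*Case (b).* Let $\Theta=\mathrm{diag}(\vartheta_j)$, and define

$$T=G\Theta-\Theta G,\qquad X=T+\kappa\circ G,\qquad E=C-U\Theta U^T.$$

The matrix $X$ is antisymmetric, with elements $x_{ij}g_{ij}$, where $x_{ij}=\vartheta_j-\vartheta_i+\kappa_{ij}$. By (3), $x_{ij}>0$ for $i<j$. Since $M=\Theta G+X$,

$$\dot U=EU-UX,\qquad S=GX+XG,\qquad \tfrac12(M-M^T)=X-\tfrac12T.$$

In the Frobenius inner product, $EU$ is orthogonal to $UX$, because $U^TEU$ is symmetric. Take $b_j=a_{jk}$ in each $F_k$, and put $F=\sum_kF_k$. Lemma A2 gives

$$\begin{aligned}\dot F&=\|\dot U\|^2-\tfrac12\langle M,S\rangle=\|EU\|^2+\|UX\|^2-\langle U(X-\tfrac12T),UX\rangle\\&=\|EU\|^2+\tfrac12\|UT\|^2+\tfrac12\langle UT,U(\kappa\circ G)\rangle.\end{aligned}\tag{A-5}$$

If the $\vartheta_j$ are equal, then $T=0$. Otherwise $\kappa_{ij}=\kappa_0\ge0$ for all $i<j$. From $GT+TG=G^2\Theta-\Theta G^2$ it follows that

$$\begin{aligned}\langle UT,U(\kappa\circ G)\rangle&=\kappa_0\sum_{i<j}(\vartheta_j-\vartheta_i)g_{ij}(G^2)_{ij}\\&=\kappa_0\sum_{l<p}(\vartheta_{l+1}-\vartheta_l)\operatorname{tr}(P_l^2\bar P_l+P_l\bar P_l^2)\ge0,\end{aligned}$$

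where $P_l=\sum_{i\le l}u_iu_i^T$ and $\bar P_l=\sum_{i>l}u_iu_i^T$. In both cases $\dot F\ge\|EU\|^2$, so $EU=0$ on any limit set $\Omega$.

On $\Omega$, therefore, $\dot G=XG-GX$. This is a scaled Toda flow in the sense of Chu (1995), and the usual weighted trace $V=\sum_jj\,g_{jj}$ satisfies

$$\dot V=-2\sum_{i<j}(j-i)x_{ij}g_{ij}^2\le0\quad\text{on }\Omega.$$

Equality implies that $G$ is diagonal and $\dot U=0$, so it occurs only at eigenvector states.

Suppose that $V$ does not converge along the original solution. Choose a level strictly between its lower and upper limits that is not a value of $V$ at any eigenvector state. The solution meets this level with $\dot V\ge0$ at arbitrarily late times. A limit of these points lies in $\Omega$ and has $\dot V\ge0$, so it is an eigenvector state on the chosen level. This is a contradiction. Hence $V$ is constant on $\Omega$, and $\Omega$ consists of eigenvector states.

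*Case (c).* If $a_{21}=0$, case (a) applies. Otherwise take $b_j=a_{jk}$ in $F_k$, and put $\tau=a_{21}/a_{12}$. Since $s_{21}=-s_{12}$, Lemma A2 gives

$$\frac d{dt}(F_1+\tau F_2)=\|\dot u_1\|^2+\tau\|\dot u_2\|^2.$$

Limit sets thus consist of fixed points. An ordered $2\times2$ matrix is monotone, so Theorem 1 completes the proof. ∎

### Proof of Theorem 3

The cycle is first constructed for (A-1) with $n=2$ and $C=I$. Two input dimensions are then added, and $C$ is perturbed.

*Step 1: Reduction.* Split the neurons into $\mathcal I=(1,4)$ and $\mathcal J=(2,3)$. Where $U_{\mathcal I}$ is invertible, define $2\times2$ matrices $B$ and $\Gamma$ by

$$U_{\mathcal J}=\sqrt\varepsilon\,U_{\mathcal I}B,\qquad\Gamma=U_{\mathcal I}^TU_{\mathcal I}.$$

These seven variables determine $U$ up to an orthogonal transformation of the plane. With $N=(K\circ G)/12$, the equation is $\dot U=(I-UU^T)U-UN$. Differentiating the definition of $B$ gives

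$$\sqrt\varepsilon\,\dot B=-N_{\mathcal{IJ}}-\sqrt\varepsilon BN_{\mathcal{JJ}}+\sqrt\varepsilon\,(N_{\mathcal{II}}+\sqrt\varepsilon BN_{\mathcal{JI}})B.$$

Also $\dot U_{\mathcal I}=U_{\mathcal I}(I-M_{\mathcal{II}}-\sqrt\varepsilon BM_{\mathcal{JI}})$. Substituting (8) yields a closed system, polynomial in $B$, $\Gamma$, and $\varepsilon$:

$$\dot B=\frac\varepsilon{12}f(B,\Gamma),\qquad\dot\Gamma=2\Gamma-2\Gamma^2+O(\varepsilon).\tag{A-6}$$

Here

$$f=\left[\begin{pmatrix}0&25\\-19&0\end{pmatrix}\circ\Gamma\right]B-\begin{pmatrix}2&25\\-19&-2\end{pmatrix}\circ(\Gamma B)-B\Lambda,$$

$$\Lambda=\begin{pmatrix}0&0\\-2&0\end{pmatrix}\circ(B^T\Gamma B)-\left[\begin{pmatrix}0&9\\-11&0\end{pmatrix}\circ(B^T\Gamma)\right]B.$$

*Step 2: A stable fixed point of* (A-6). Let $B$ have columns $(q_1,q_2)^T$ and $(q_3,q_4)^T$. At $\Gamma=I$, the corresponding components of $f$ are

$$\begin{aligned}
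f_1&=-2q_1+9q_1q_2^2-9q_1q_3^2+2q_2q_3q_4,\\
f_2&=19q_2+9q_2^3-9q_1q_3q_4+2q_2q_4^2,\\
f_3&=-25q_3+9q_1q_2q_4-11q_3^3,\\
f_4&=2q_4+9q_2^2q_4-11q_3^2q_4.
\end{aligned}$$

All four vanish at $q=(2,1,1,2)$. At this point,

$$\frac12\frac{\partial f}{\partial q}=\begin{pmatrix}-1&20&-16&1\\-9&27&-18&-5\\9&18&-29&9\\0&18&-22&0\end{pmatrix},\qquad\Lambda=\begin{pmatrix}-9&-18\\14&11\end{pmatrix}.\tag{A-7}$$

The first matrix has characteristic polynomial

$$s^4+3s^3+155s^2+369s+2376.$$

Its coefficients are positive, $3\cdot155-369=96>0$, and $96\cdot369=35424>21384=3^2\cdot2376$. By the Routh–Hurwitz criterion, all roots have negative real parts.

Apply the implicit function theorem to $f=0$, $\dot\Gamma=0$. At $\varepsilon=0$ the Jacobian is block triangular, with invertible diagonal blocks $\partial f/\partial q$ and $-2I$. Thus (A-6) has a fixed point within $O(\varepsilon)$ of $(q,I)$.

The linearization there has off-diagonal blocks of order $\varepsilon$. Three of its eigenvalues are $-2+o(1)$. The other four are $(\varepsilon/12)(\zeta+o(1))$, where $\zeta$ runs over the eigenvalues of $\partial f/\partial q$. The fixed point is therefore stable for small $\varepsilon$.

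*Step 3: The cycle.* Above this fixed point, $\dot U_{\mathcal I}$ equals $U_{\mathcal I}$ times a constant matrix, and $B$ and $U_{\mathcal I}^TU_{\mathcal I}$ are constant. Hence $U(t)=e^{\Psi t}U(0)$ for an antisymmetric $2\times2$ matrix $\Psi$.

If $\Psi$ were zero, $U(0)$ would be a fixed point with four nonzero columns in the plane, contrary to Lemma A1. So $U(t)$ is a nonconstant periodic rotation. Its seven nontrivial Floquet multipliers come from the linearization of (A-6) and lie inside the unit circle.

*Step 4: Two more inputs.* Take $n=4$ and $C_0=\mathrm{diag}(1,1,0,0)$. The same orbit exists, with two zero rows added to $U$. To first order, each added row $r$ obeys $\dot r=-rM$ and does not affect the first two rows. The matrix $M$ is constant along the orbit, so it remains to show that its eigenvalues have positive real parts.

For the planar orbit, $UM=U-\dot U=(I-\Psi)U$. Hence $\ker U$ is invariant under $M$, and the two eigenvalues on the quotient space have real part 1.

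A vector $v\in\ker U$ has $v_{\mathcal I}=-\sqrt\varepsilon Bv_{\mathcal J}$ and $Gv=0$. Therefore

$$(Mv)_{\mathcal J}=(N_{\mathcal{JJ}}-\sqrt\varepsilon N_{\mathcal{JI}}B)v_{\mathcal J}=\frac\varepsilon{12}\Lambda v_{\mathcal J}.$$

By (A-7), $\Lambda$ has trace $2+O(\varepsilon)$ and determinant $153+O(\varepsilon)$. Its eigenvalues thus have positive real parts.

By Fact 3, the stable cycle persists for all $(A,C)$ near $(A_\varepsilon,C_0)$. This neighborhood contains an open set of positive definite $C$ with distinct eigenvalues, and for these $z_j=C^{-1/2}u_j$ solves (2). The matrices with columns in the span of $c_1,c_2$ form an invariant subspace that varies smoothly with $C$, so the continued cycle lies in it. Part 1 is proved.

*Step 5: The two rules.* Perturb the off-diagonal elements of $A_\varepsilon$ slightly, so that every row of the resulting matrix $A$ is strictly increasing. Choose $d_1>0$ small. For $j=2,3,4$, choose $d_j<1$ slightly larger than $a_{j,j-1}$. Define

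$$\kappa_{ij}=-\kappa_{ji}=1-a_{ji}/d_j\quad(i<j),\qquad\kappa_{jj}=0,\qquad a'_{ij}=d_i(1+\kappa_{ij}).$$

Since $0<\kappa_{ij}<1$ for $i<j$, the matrix $A'$ is a row scaling of a positive ordered matrix of type (b). It therefore learns the PCA.

The difference $A''=A-A'$ is upper triangular, with diagonal elements $1-d_i>0$, and

$$a''_{ij}-a''_{ii}=a_{ij}-1-d_i\kappa_{ij},\qquad i<j.$$

This quantity is positive in all cases:

- For $i=1$, because $d_1$ is small.
- For $j=i+1$, because $\kappa_{i,i+1}$ can be made arbitrarily small.
- For $(i,j)=(2,4)$, because $a_{24}-1$ is near $3/4$, while $\kappa_{24}<1-a_{42}$ is near $19\varepsilon/12$.

So $A''$ is ordered and triangular, and learns the PCA by case (a) of Theorem 2. The matrix $A$ is the average of $2A'$ and $2A''$, which proves Part 2. ∎
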